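# Limits of predictor selection in sparse reduced-rank regression under finite moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo, Balakrishnan and He gave growth conditions on the numbers $p$ of predictors and $r$ of responses for selection consistency in envelope-based sparse reduced-rank regression. We study how far such conditions can be relaxed by any method. The errors are independent, and their one-dimensional marginals have bounded moments of order $2k$. There are $q$ active predictors, whose coefficient vectors have norm at least $b$, and the fixed design satisfies a sparse Riesz condition of order $q\log^4n$. Write $N=\min(n,p)$. In the regime $nb^2\ge 2q\log^7n$, and under mild dimension restrictions, we find the threshold for $nb^2$ in the worst case over designs, up to powers of $\log n$. It is $\log p+rN^{1/k}$ for a fixed rank bound $d\ge2$. For rank one and $k\ge2$, it is $\log p+(1+r/q)N^{1/k}+r/\sqrt q$. Thus, the cost of heavy tails stops growing at $p=n$, even when predictors are concentrated on a few observations. The selector that attains these thresholds uses exhaustive search. Two examples show that the lasso can fail above the threshold, and that a sparse Riesz condition of bounded order is not sufficient.

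*Keywords:* Envelope model, Heavy tails, Minimax lower bound, Reduced-rank regression, Variable selection

*2020 MSC:* Primary 62H12, 62C20, Secondary 62F35

## 1. Introduction

Suppose that responses $Y_i\in\mathbb R^r$ and non-stochastic predictors $X_i\in\mathbb R^p$ are related by

$$Y_i=\beta X_i+\varepsilon_i,\qquad i\in\{1,\dots,n\},\tag{1}$$

or, with the observations as columns, $Y=\beta X+\varepsilon$. The matrix $\beta\in\mathbb R^{r\times p}$ has low rank and few nonzero columns. We ask how large $p$ and $r$ can be if these columns are to be identified exactly, when only finitely many moments of the errors are controlled.

### 1.1. Notation and definitions

Throughout, $L=\log n$ and $N=\min(n,p)$. Let $D=X^T/\sqrt n$ have columns $x_1,\dots,x_p\in\mathbb R^n$ and entries $x_{ij}$. For a set $S$ of predictors, $V_S$ is the span of $\{x_j:j\in S\}$, and $P_S$ is the orthogonal projection onto $V_S$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

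Let $\mathcal A(\beta)$ index the nonzero columns of $\beta$. The class $\Theta(d,q,b)$ consists of the matrices of rank at most $d$ with exactly $q$ nonzero columns, each of norm at least $b$. A *selector* is an estimator $\widehat{\mathcal A}$ of $\mathcal A(\beta)$.

### 1.2. Review of envelope-based sparse reduced-rank regression

The envelope of Cook et al. [3] is the smallest reducing subspace of the error covariance $\Sigma$ that contains $\operatorname{span}(\beta)$. Guo et al. [5] combined it with a rank constraint and an adaptive group lasso penalty. Their Theorems 2 and 3 concern normalized predictors whose active Gram matrix is bounded below, and errors with a finite moment of order $2k$. They take $q=O(n^{c_1})$ and $nb^2$ of order at least $n^{c_2}$, where $0<c_1<c_2\le1$. With bounded penalty weights, their conditions for selection consistency require

$$p=o\big(n^{k(c_2-c_1)}\big),\qquad r=o\big(n^{c_2/2}\big).\tag{2}$$

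The first of these goes back to Zhao and Yu [16]. No lower bound is given in [5].

### 1.3. Review of selection with heavy-tailed errors

For a single response with normal errors, the role of the condition $nb^2\ge C\log p$ is well understood; see Wainwright [14]. Lounici et al. [8] studied the group lasso under finite fourth moments. Sun et al. [11] obtained Gaussian-type rates by adaptive Huber regression, and Tan et al. [12] extended this approach to sparse reduced-rank regression. For fixed designs, these results control the individual entries of $X$. The work of d'Orsi et al. [4] on oblivious outliers assumes instead that the column space of the design contains no nearly sparse vector.

Such assumptions exclude, for example, standardized indicators of rare events, which the conditions of [5] allow. With predictors of this kind, a few large errors can imitate a signal. We are not aware of an earlier determination of the selection threshold in this situation.

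This paper gives upper and lower bounds under the sparse Riesz condition of Zhang and Huang [15], with no further condition on the entries of $X$. They match up to logarithmic factors in the regime $c_1<c_2$ of [5]. The main new step is a covering lemma: the sets of observations on which sparse combinations of predictors can concentrate have low entropy. It uses Maurey's sampling method, and is related to the counting argument of Nelson and Nguyen [10] for the column sparsity of restricted isometries. Our deviation bounds adapt the trimming argument of Lugosi and Mendelson [9] and the Gaussian perturbation argument of Catoni and Giulini [2].

## 2. The selection threshold and its properties

Fix $k\ge1$, $\kappa\ge1$ and the rank bound $d$. We use two regularity conditions.

**(C1)** $\kappa^{-1}\|\alpha\|^2\le\|D\alpha\|^2\le\kappa\|\alpha\|^2$ whenever $\alpha\in\mathbb R^p$ has at most $qL^4$ nonzero entries.

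**(C2)** The errors are independent with mean zero, and $E|v^T\varepsilon_i|^{2k}\le1$ for every $i$ and every unit vector $v$.

Condition (C1) is stronger than the design conditions of [5]. Some strengthening is needed, since those conditions allow an inactive predictor to duplicate an active one. Condition (C2) fixes a scale for the moment assumption. Define

$$T_d=\begin{cases}rN^{1/k},&d\ge2,\\[2pt] (1+r/q)N^{1/k}+r/\sqrt q,&d=1.\end{cases}$$

### 2.1. Case when the signal is above the threshold

**Theorem 1.** *Suppose that (C1) holds and $r\le n^2$. If $d=1$, suppose also that $k\ge2$. There is a constant $C=C(k,\kappa,d)$ such that, if $n\ge C$ and*

$$nb^2\ge C\log p+(q+T_d)L^7,\tag{3}$$

*then a selector constructed from $X,k,\kappa,d,q,b$ satisfies*

$$P\{\widehat{\mathcal A}\ne\mathcal A(\beta)\}\le C/L$$

*for every $\beta\in\Theta(d,q,b)$ and all errors satisfying (C2).*

The selector searches $\Theta(d,q,b)$ for a matrix whose residuals pass a list of checks, given in the Appendix. Some checks bound trimmed correlations with sparse combinations of predictors. Others count large residuals on sets determined by the design. We make no claim about computational efficiency.

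### 2.2. Case when the signal is below the threshold

**Theorem 2.** *There is a constant $c=c(k)>0$ with the following property. Suppose that $n\ge1/c$, $p\ge2q$, $qL^4\log p\le cn$ and*

$$nb^2\le c(\log p+T_d).$$

*Then there are a design satisfying (C1) with $\kappa=2$, and identically distributed errors satisfying (C2) with $\Sigma$ proportional to $I_r$, such that*

$$\inf_{\widehat{\mathcal A}}\ \sup_{\beta\in\Theta(d,q,b)}P\{\widehat{\mathcal A}\ne\mathcal A(\beta)\}\ge1/12.$$

*The selector is allowed to know the error distribution.*

**Remark 1:** Since $\Sigma$ is proportional to $I_r$, the envelope in Theorem 2 is $\operatorname{span}(\beta)$, the smallest possible. The covariance form of the envelope assumption, which is model (3) of [5], therefore cannot lower the threshold. We do not treat the stronger assumption that the material and immaterial errors are independent. Also, Theorem 2 concerns the worst design, and particular designs may be easier.

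### 2.3. Case when the parameters are powers of $n$

Let $q$, $nb^2$, $r$, $N$ and $\log p$ equal $n^{c_i+o(1)}$ for $i=1,\dots,5$, respectively. Assume $0<c_1<c_2\le1$, $c_1<c_4$ and $c_1+c_5<1$. Put

$$c_*=\begin{cases}\max\{c_5,\ c_3+c_4/k\},&d\ge2,\\[2pt] \max\{c_5,\ c_4/k,\ c_3-c_1+c_4/k,\ c_3-c_1/2\},&d=1.\end{cases}$$

Theorems 1 and 2 immediately give the exact exponents.

**Corollary 1.** *Let $\kappa\ge2$, and let $k\ge2$ if $d=1$. If $c_2>c_*$, then selection that is uniformly consistent over $\Theta(d,q,b)$ and (C2) is possible for every sequence of designs satisfying (C1). If $c_2<c_*$, it is impossible for some such sequence.*

**Remark 2:** When $kc_2>1$, the polynomial restriction on $p$ in (2) is unnecessary. It suffices that $c_5<c_2$ and $c_3<c_2-1/k$. As $k$ increases, the critical exponent of $r$ tends to $c_2$ for $d\ge2$ and to $c_2+c_1/2$ for $d=1$, compared with $c_2/2$ in (2).

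**Remark 3:** Under (C2), the two separate restrictions in (2) are not sufficient, because $r$ and $N^{1/k}$ enter the threshold as a product. Take $k=d=2$, $c_1=0.05$, $c_2=0.6$, $p=n^{0.9}$ and $r=n^{0.25}$. Then (2) holds, but $c_*=0.7$, so no selector is uniformly consistent.

## 3. Two examples

In both examples, $k\ge2$, $r=q=1$ and $\log p=n^{1/k+o(1)}$. The right side of (3) is then $n^{1/k+o(1)}$.

### 3.1. Example 1: Least squares does not attain the threshold

With one response and equal penalty weights, the estimator of [5] is the lasso.

**Proposition 1.** *There are designs satisfying (C1) with $\kappa=3$, and errors satisfying (C2), with the following property. If $nb^2=o(n^{(2k-1)/k^2}/L^4)$ and the active coefficient equals $b$, then, with probability tending to one, neither the best subset of size one nor the lasso at any penalty level has the correct support.*

### 3.2. Example 2: A Riesz condition of bounded order is not sufficient

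When $q=1$, a Riesz condition of order two already ensures identifiability. Heavy tails require more.

**Proposition 2.** *Fix an integer $Q\ge2$, and put $\eta=(1-1/k)/(8kQ)$. There are designs satisfying the inequalities in (C1), with $\kappa=2$, for all $Q$-sparse vectors, errors satisfying (C2), and values $nb^2\asymp n^{1/k+\eta}$, for which the minimax selection error tends to one.*

## Appendix

Write $a=\sqrt n\,b$. Constants in $\lesssim$ depend only on $k,\kappa,d$, and $n$ is taken sufficiently large. By Minkowski's inequality, (C2) gives $E\|\varepsilon_i\|^{2k}\le r^k$.

**Lemma 1.** *Assume (C2) and let $H\ge1$. For a unit vector $v\in\mathbb R^r$, write $f=\varepsilon^Tv$.*

*(a) Fix a unit vector $w\in\mathbb R^n$, and put $\lambda=\sqrt{H+r}$. With probability at least $1-2e^{-H}$, for every $v$ there is a set $O$ such that*

$$|O|\le C_0H,\qquad \max_{i\notin O}|w_if_i|\le\lambda/H,\qquad \Big|\sum_{i\notin O}w_if_i\Big|\le C_0\lambda,\tag{4}$$

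*where $C_0$ is an absolute constant.*

*(b) Fix $\zeta_i\ge0$ with $\sum_i\zeta_i^{2k}\le RH$. With probability at least $1-2e^{-H/20}$, for every $v$ at most $H$ indices satisfy*

$$\zeta_i|f_i|>A:=(100R)^{1/(2k)}\Big\{1+\sqrt{20r\log(200n)/H}\Big\}.$$

**Proof:** (a) Put $t=\lambda/H$, $\phi_1(x)=\max\{-t,\min(x,t)\}$ and $\phi_2(x)=\min\{(|x|-t/2)_+,t/2\}$. Both functions are 1-Lipschitz, vanish at zero and are bounded by $t$. For either one,

$$\Big|\sum_iE\phi(w_if_i)\Big|\le t^{-1}\sum_iE(w_if_i)^2\le\lambda.$$

Let $Z=\sup_v|\sum_i\{\phi(w_if_i)-E\phi(w_if_i)\}|$. Symmetrization and contraction [7] give $EZ\le4\sqrt r$. The summands are bounded by $2t$ and have total variance at most one. Talagrand's inequality for independent summands [6] therefore gives $Z\le2EZ+C(\sqrt H+tH)$ with probability at least $1-e^{-H}$.

Hence $|\sum_i\phi(w_if_i)|\le C\lambda$ for all $v$ and both functions. Take $O=\{i:|w_if_i|>t\}$. The bound for $\phi_2$ gives $|O|\le2CH$, and the bound for $\phi_1$ then gives the last inequality in (4).

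(b) Put $y_i=\zeta_i\varepsilon_i$ and $B=(100R)^{1/(2k)}$. By Markov's inequality, both $\sum_iP(|v^Ty_i|>B)$ and $\sum_iP(\|y_i\|>B\sqrt r)$ are at most $H/100$. By Chernoff's bound, at most $H/2$ indices have $\|y_i\|>B\sqrt r$, except with probability $e^{-H/20}$.

For $z\in\mathbb R^r$, let $F(z)$ count the indices with $|z^Ty_i|>A$ and $\|y_i\|\le B\sqrt r$. Then $E\exp\{F(z)-2EF(z)\}\le1$. Let $\nu_v=\mathcal N(v,10I_r/H)$, whose Kullback–Leibler divergence from $\nu_0$ is $H/20$. Apply Markov's inequality to $\int\exp(F-2EF)\,d\nu_0$, and then the variational formula for the divergence. Except with probability $e^{-H/20}$, this gives

$$\int F\,d\nu_v\le2\int EF\,d\nu_v+H/10\quad\text{for all unit }v.$$

If $\|y_i\|\le B\sqrt r$, then $|(z-v)^Ty_i|>A-B$ has $\nu_v$-probability at most $1/(100n)$. Thus $\int EF\,d\nu_v\le H/50$. Each index counted by $F(v)$ contributes at least $1/2$ to $\int F\,d\nu_v$. It follows that $F(v)\le0.28H$, which proves the claim. □

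**Lemma 2.** *Assume (C1). Let $1\le l\le q$, let $I$ be a set of $q-l$ predictors, and suppose that $lL^4\le s\le n$ and $(25L)^{-1/2}\le\theta\le1$. There is a family $\mathcal F(I,s,\theta)$ of subsets of $\{1,\dots,n\}$, each of size at most $64\kappa^2s/\theta^2$, with*

$$\log|\mathcal F(I,s,\theta)|\lesssim sL^{-3/2}$$

*and the following property. Let $g\in V_{I\cup G}$ be a unit vector, where $|G|\le2l$. Suppose that $\|P_Ig\|\le\theta/4$, and that $|g_i|\ge\theta/\sqrt s$ on a set $T$ of size $s$. Then some $\Lambda\in\mathcal F(I,s,\theta)$ has $|\Lambda\cap T|\ge\theta^2s/(64\kappa^2)$.*

**Proof:** Put $\tilde x_j=x_j-P_Ix_j$ and $K=L^{5/2}$. A member of the family is obtained as follows.

1. Choose $z\in\{0,\pm K/\sqrt s\}^n$ with at most $4s/K$ nonzero entries. Let $J(z)$ index the $\min(p,\lfloor qL^4\rfloor)$ largest values of $|\tilde x_j^Tz|$, with a fixed rule for ties.
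2. Choose a subset $J'$ of $J(z)$ of size at most $2l$.
3. Choose $g''$ from a fixed $\theta/4$-net of the ball of radius $\kappa$ in $\operatorname{span}\{\tilde x_j:j\in J'\}$, and set $\Lambda=\{i:|g_i''|\ge\theta/(8\sqrt s)\}$.

The bound on $|\Lambda|$ is immediate. Condition (C1) forces $|J(z)|\le n$. The number of choices is thus at most $(2n+1)^{4s/K}(n+1)^{2l}(12\kappa/\theta)^{2l}$, which gives the entropy bound.

Now write $g=D\alpha$, with $\alpha$ supported on $I\cup G$ and $\|\alpha\|\le\sqrt\kappa$. Put $\xi=\operatorname{sign}(g)1_T/\sqrt s$. Then

$$\sum_{j\in G}\alpha_j\tilde x_j^T\xi=(g-P_Ig)^T\xi\ge3\theta/4.$$

Form $z$ by retaining each entry of $K\xi$ independently with probability $1/K$. Its expected number of nonzero entries is $s/K$, and $E\{\tilde x_j^T(z-\xi)\}^2\le\kappa K/s$. By Markov's inequality, some realization is allowed in step 1 and satisfies

$$\sum_{j\in G}\{\tilde x_j^T(z-\xi)\}^2\le8\kappa lK/s.$$

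Since $\|z\|^2\le4K$, the upper bound in (C1) gives $(\tilde x_j^Tz)^2\le4\kappa K/\lfloor qL^4\rfloor$ for every $j\notin J(z)$. Consequently,

$$\Big|\sum_{j\in G\setminus J(z)}\alpha_j\tilde x_j^T\xi\Big|\lesssim\sqrt{\frac{lK}{qL^4}}+\sqrt{\frac{lK}s}\lesssim L^{-3/4},$$

which is less than $\theta/4$ for large $n$.

Take $J'=G\cap J(z)$. The vector $\sum_{j\in J'}\alpha_j\tilde x_j$ has norm at most $\kappa$ and inner product at least $\theta/2$ with $\xi$. Its nearest net point satisfies $g''^T\xi\ge\theta/4$. The coordinates outside $\Lambda$ contribute at most $\theta/8$ to this inner product. By the Cauchy–Schwarz inequality, $\theta/8\le\kappa\sqrt{|\Lambda\cap T|/s}$. □

We next define the checks on the residuals. Let $\mathcal H$ be the set of unit vectors lying in some $V_J$ with $|J|\le2q$, and put $\mu_i=\min(1,\sum_jx_{ij}^2)$. By (C1),

$$\sum_i\mu_i\le\kappa N,\qquad g_i^2\le\kappa\mu_i\quad(g\in\mathcal H).\tag{5}$$

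For each such $J$, fix a $1/4$-net $\mathcal W_J$ of the unit sphere of $V_J$ with at most $9^{2q}$ elements. For $1\le l\le q$, set

$$H_l=l\log p+6q+L,\qquad s_l=\min\{n,\lceil3C_0H_l\rceil\},\qquad \theta_{l,s}^2=\tfrac1{25}\max\{L^{-1},(s/s_l)^{1/4}\}.$$

These choices ensure that

$$\sum_{s\le s_l}\theta_{l,s}^2/s<1/4,\qquad \sqrt s\,\theta_{l,s}^{-3}\lesssim\sqrt{H_l}\quad(s\le s_l).\tag{6}$$

Let $|S|=q$, and fix a sufficiently large constant $C_1$. We call $f\in\mathbb R^n$ *$(S,r')$-regular* if the following hold.

**(R1)** $\|P_Sf\|^2\le L^3(q+r'N^{1/k})$.

**(R2)** For all $g\in\mathcal H$ and all sets $O$,
$$\sum_{i\in O}|g_if_i|\le C_1N^{1/(2k)}\big(\sqrt{|O|}+L^{3/2}\sqrt{r'}\big).$$

**(R3)** For all $l$, all $J\supset S$ of size $q+l$ and all $w\in\mathcal W_J$, some set $O$ satisfies (4) with $H=H_l$ and $\lambda=\sqrt{H_l+r'}$.

**(R4)** Let $I\subset S$ have size $q-l$, let $lL^4\le s\le s_l$, and put $\theta=\theta_{l,s}$. Every $\Lambda\in\mathcal F(I,s,\theta)$ contains at most $\theta^2s/(256\kappa^2)$ indices with
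$$|f_i|>C_1\theta^{-2}\big\{1+\sqrt{r'L/(\theta^2s)}\big\}.$$

**Lemma 3.** *Assume (C1), (C2) and $r\le n^2$, and fix $S$. With probability $1-O(1/L)$, the vector $\varepsilon^Tv$ is $(S,r)$-regular for every unit $v$.*

**Proof:** For (R1) we use the following inequality of Tropp [13]. If $Z=\sum_iZ_i$ is a sum of independent centered $r\times q$ matrices, then

$$E\|Z\|^2\lesssim\log(r+q)\max\{\|EZZ^T\|,\|EZ^TZ\|\}+\log^2(r+q)\,E\max_i\|Z_i\|^2.$$

Take $Z_i=\varepsilon_iU_i^T$, where the $U_i^T$ are the rows of an orthonormal basis matrix of $V_S$. The variance terms are at most $q$ and $r$. Moreover,

$$E\max_i\|Z_i\|^2\le\Big(r^k\sum_i\|U_i\|^{2k}\Big)^{1/k}\le rq^{1/k}.$$

Since $q\le N$, Markov's inequality gives (R1).

For (R2), apply Lemma 1(b) to each integer $H\in[40L,n]$, with $\zeta_i^2=\min(1,H\mu_i)$ and $R=\kappa N$. The failure probabilities sum to $O(n^{-2})$. For $g\in\mathcal H$, at most $H$ indices have $g_i^2>1/H$, and by (5) all the others have $g_i^2\le\kappa\zeta_i^2/H$. Thus, at most $2H$ of the products $|g_if_i|$ exceed

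$$CN^{1/(2k)}\big(H^{-1/2}+\sqrt{rL}/H\big).$$

To bound the largest $O(L)$ products, note that $\max_i\mu_i\|\varepsilon_i\|^2\le r(NL)^{1/k}$, except with probability $\kappa/L$. On this event every product is at most $\sqrt{\kappa rL}\,N^{1/(2k)}$. Summing the $|O|$ largest products gives (R2).

For each $l$, condition (R3) involves at most $p^l9^{2q}$ vectors $w$. It follows from Lemma 1(a) and a union bound.

For (R4), apply Lemma 1(b) with $\zeta=1_\Lambda$, $H=\theta^2s/(256\kappa^2)$ and $R=2^{14}\kappa^4\theta^{-4}$. Here $H\gtrsim s/L\ge L^3$. For fixed $l$ and $s$, the logarithm of the number of pairs $(I,\Lambda)$ is $O(sL^{-3/2})=o(H)$. There are at most $n^2$ pairs $(l,s)$, so a union bound finishes the proof. □

Consider two distinct supports $S,S'$ of size $q$, and put $I=S\cap S'$ and $l=q-|I|$. Define the seminorm

$$\|f\|_*=\|P_If\|+\sup\Big\{\sum_{i\in O}|g_if_i|:g\in\mathcal H,\ |O|\le lL^4\Big\}.$$

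We always have $\|f\|_*\le2\|f\|$. If $f$ is $(S,r')$-regular or $(S',r')$-regular, then (R1) and (R2) give

$$\|f\|_*\lesssim L^2\sqrt{q+(l+r')N^{1/k}}.\tag{7}$$

**Lemma 4.** *Assume (C1). Let $h=\sum_{m=1}^3t_mf^{(m)}$ belong to $V_{S\cup S'}$, where $t_m\ge0$ and each $f^{(m)}$ is $(S,r_m)$-regular or $(S',r_m)$-regular. Then*

$$\|h\|\lesssim L\|h\|_*+\sum_{m=1}^3t_m\big(\sqrt{H_l}+L^{5/2}\sqrt{r_m}\big).$$

**Proof:** Assume $h\ne0$, and put $g=h/\|h\|$.

Suppose first that the $s_l$ largest values of $g_i^2$ sum to at most $1/4$. Choose $w\in\mathcal W_{S\cup S'}$ within $1/4$ of $g$. Let $O$ be the union of the three sets supplied by (R3), so that $|O|\le3C_0H_l$ and $|O|\le s_l$. Then (4) gives

$$\tfrac12\|h\|\le\sum_{i\notin O}w_ih_i\le4C_0\sum_mt_m\sqrt{H_l+r_m}.$$

Otherwise, (6) yields an integer $s\le s_l$ and a set $T$ of size $s$ on which $|g_i|\ge\theta/\sqrt s$, where $\theta=\theta_{l,s}$. If $s\le lL^4$, then $\|h\|_*\ge\sum_{i\in T}|g_ih_i|\ge\theta^2\|h\|$. If $\|P_Ig\|>\theta/4$, then $\|h\|_*\ge\theta\|h\|/4$. Either inequality gives $\|h\|\lesssim L\|h\|_*$.

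In the remaining case, Lemma 2 supplies $\Lambda$ with $|\Lambda\cap T|\ge\theta^2s/(64\kappa^2)$. The three exceptional sets in (R4) cannot cover $\Lambda\cap T$. At an index outside all three,

$$\frac{\theta\|h\|}{\sqrt s}\le|h_i|\le C_1\theta^{-2}\sum_mt_m\Big\{1+\sqrt{\frac{r_mL}{\theta^2s}}\Big\}.$$

The result now follows from (6) and $\theta^{-2}\le25L$. □

**Proof of Theorem 1:** *Step 1: The selector.* For $\beta\in\Theta(d,q,b)$, write $M=\beta X$, $S=\mathcal A(\beta)$ and $\mathsf E=Y-M$. Call $\beta$ *admissible* if $\mathsf E^Tv$ is $(S,r)$-regular for every unit $v$.

When $d=1$, we impose further checks. Write $M=\sigma\gamma y^T$ with $\sigma>0$ and unit vectors $\gamma,y$. Decompose $\mathsf E^T\mathsf Ey=f^{\rm d}+f^{\rm o}$, where $f_i^{\rm d}=y_i\|\mathsf E_i\|^2$. We require that $\mathsf E^T\gamma$ be $(S,1)$-regular, and that

$$\|\mathsf Ey\|^2\le rL,\quad \|f^{\rm d}\|^2\le r^2L,\quad \|P_Sf^{\rm o}\|^2\le qrL,\quad \sum_i\mu_i|f_i^{\rm o}|^{2k}\le Nr^kL.\tag{8}$$

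The true $\beta$ is admissible with probability $1-O(1/L)$. Indeed, regularity follows from Lemma 3, applied to $\varepsilon$ and to the single response $\gamma^T\varepsilon$. The four inequalities in (8) follow from Markov's inequality and the bounds

$$E\|\varepsilon y\|^2\le r,\qquad E\|f^{\rm d}\|^2\le r^2,\qquad E(w^Tf^{\rm o})^2\le2r\ \ (\|w\|=1),\qquad E|f_i^{\rm o}|^{2k}\lesssim r^k.$$

The second bound uses $k\ge2$. The third holds because the variables $\varepsilon_i^T\varepsilon_{i'}$, $i<i'$, are centered and uncorrelated, with variances at most $r$. For the fourth, condition on $\sum_{i'\ne i}y_{i'}\varepsilon_{i'}$, use (C2), and apply the Marcinkiewicz–Zygmund inequality to each coordinate of that sum.

The selector returns the support of an admissible matrix, or the empty set if there is none. The checks are closed conditions, so it is measurable. It remains to prove that two admissible matrices $\beta,\beta'$ cannot have different supports. Suppose that they do, and use primes for quantities belonging to $\beta'$. Then $M-M'=\mathsf E'-\mathsf E$.

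*Step 2: General rank.* For a unit vector $v$, apply Lemma 4 and (7) to $h=(M-M')^Tv=\mathsf E'^Tv-\mathsf E^Tv$. Maximizing over $v$ gives

$$\|M-M'\|^2\lesssim l\log p+L^6\{q+(l+r)N^{1/k}\}.\tag{9}$$

On the other hand, $M-M'$ has rank at most $2d$, and by (C1) its squared Frobenius norm is at least $2la^2/\kappa$. Hence $\|M-M'\|^2\ge la^2/(\kappa d)$. For $d\ge2$, this contradicts (3) and (9).

*Step 3: Rank one.* Put $m=\sigma y$. By (C1) and (3),

$$\kappa\sigma^2\ge qa^2\ge Cq\log p+L^7(q+r)N^{1/k}.\tag{10}$$

If $C$ and $n$ are large, (9) thus makes $\|M-M'\|/\sigma$ smaller than any prescribed constant. In particular, $m'=M'^T\gamma$ has norm comparable to $\sigma$. We can write $M'=(\gamma-e)m'^T$, with $e\perp\gamma$ and $\|e\|\le1$. Set $h=m-m'$ and $\rho=\|h\|$. Then

$$M-M'=\gamma h^T+em'^T,\qquad h=\mathsf E'^T(\gamma-e)-\mathsf E^T\gamma+\mathsf E'^Te.\tag{11}$$

The first two terms in the expression for $h$ are bounded multiples of vectors that are regular with $r'=1$. We must control the third.

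Write $m=D\alpha$, with $\alpha$ supported on $S$. Since $m'\in V_{S'}$, condition (C1) gives

$$a\sqrt l\le\|\alpha_{S\setminus I}\|\le\sqrt\kappa\,\rho.\tag{12}$$

Let $\bar m=P_Im$. By (C1) and (12), both $\bar m-m\in V_S$ and $\bar m-m'\in V_{S'}$ have norm $O(\rho)$. As $\rho/\sigma$ is small, $m'^T\bar m\ge\sigma^2/2$. Also, (R1) and (10) give $\|\mathsf EP_S\|,\|\mathsf E'P_{S'}\|\le\sigma$. Multiplying the first identity in (11) by $\bar m$, we obtain

$$e=\frac{\mathsf E'm'-\mathsf Em}{m'^T\bar m}+e_0,\qquad\|e_0\|\lesssim\rho/\sigma.\tag{13}$$

The vector $m'$ is a multiple of $y'$. Hence (8), (11) and (13) give

$$\|e\|\lesssim(\sqrt{rL}+\rho)/\sigma,\qquad\|M-M'\|\lesssim\sqrt{rL}+\rho.\tag{14}$$

Put $W=\sqrt{q+lN^{1/k}}$. For $g\in\mathcal H$, the Cauchy–Schwarz and Jensen inequalities, together with (5), give

$$\sum_{i\in O}|g_if_i^{\rm o}|\le\sqrt{|O|}\Big(\kappa\sum_i\mu_i|f_i^{\rm o}|^{2k}\Big)^{1/(2k)}.$$

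It follows from (8) that

$$\|\mathsf E^T\mathsf Em\|_*+\|\mathsf E'^T\mathsf E'm'\|_*\lesssim\sigma\big(r\sqrt L+L^{9/4}\sqrt r\,W\big).$$

Furthermore, $\mathsf E'^T\mathsf Em=\mathsf E^T\mathsf Em+(M-M')^T\mathsf Em$. By (8) and (14), the last term has Euclidean norm $O\{\sigma\sqrt{rL}(\sqrt{rL}+\rho)\}$. Finally, (7) and (10) give $\|\mathsf E'^Te_0\|_*\lesssim\rho L^{-3/2}$. Combining these bounds with (13), and using $\sqrt r/\sigma\lesssim L^{-7/2}$, we find

$$\|\mathsf E'^Te\|_*\lesssim W+rL/\sigma+\rho L^{-3/2}.$$

By (7) and (11), $\|h\|_*\lesssim L^2W+rL/\sigma+\rho L^{-3/2}$. Now apply Lemma 4 to the three terms in (11), with $(r_1,r_2,r_3)=(1,1,r)$. Using (14), we get

$$\rho\lesssim\sqrt{l\log p}+L^3W+L^3r/\sigma+\rho L^{-1/2}.$$

The last term can be absorbed into the left side. By (3) and (10), $L^3W\lesssim a\sqrt l\,L^{-1/2}$ and $L^3r/\sigma\lesssim aL^{-4}$. For large $C$ and $n$, this contradicts (12). □

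**Proof of Theorem 2:** Let $N_0=\min(p,\lfloor n/2\rfloor)$, so that $N_0\ge\max(2q,N/3)$. We use a block diagonal matrix $D$. Its first block is an $N_0\times N_0$ orthogonal matrix $U$, chosen below. Its second block has unit columns and satisfies (C1) with $\kappa=2$. Such a block exists because a normalized random sign matrix has this property with positive probability when $qL^4\log p\le cn$ [1]. Then $D$ satisfies (C1).

It suffices to treat each term of $\log p+T_d$ separately. For the terms $\log p$ and $r/\sqrt q$, we may assume that $p$ and $r$, respectively, exceed a large constant. Otherwise these terms are $O(N^{1/k})$.

*The term $\log p$.* Take isotropic normal errors with a constant variance satisfying (C2). Give every active predictor the same coefficient vector, of norm $b$. Fix $q-1$ active predictors and let the last range over the other $p-q+1$. The pairwise divergences are $O(a^2)$, so Fano's inequality applies when $a^2\le c\log p$.

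*The terms containing $N^{1/k}$.* We use one argument three times. Let $\mathcal I$ be a set of $N_1\ge N_0/4$ observations. Associate a support $S_i$ with each $i\in\mathcal I$, in such a way that no support is used for more than half of $\mathcal I$. Let $\nu$ be a symmetric law on the unit sphere of $\mathbb R^r$. Draw $i$ uniformly from $\mathcal I$ and $\gamma$ from $\nu$, and let

$$\beta X=M_0+A\gamma\mathbf e_i^T,\qquad\varepsilon_t=A\delta_tg_t\quad(1\le t\le n).$$

Here $\mathbf e_i$ is a coordinate vector, $M_0$ is fixed and $\mathcal A(\beta)=S_i$. The variables $\delta_t\sim\operatorname{Bernoulli}(1/N_1)$ and $g_t\sim\nu$ are independent of one another and of $(i,\gamma)$.

With probability at least $1/(2e)$, exactly one $i'\in\mathcal I$ has $\delta_{i'}=1$, and $S_{i'}\ne S_i$. On this event, exchanging $(i,\gamma)$ and $(i',g_{i'})$ preserves both the joint law and the data, but changes the support. Every selector therefore has Bayes error at least $1/(4e)>1/12$. The three applications are as follows.

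(i) Take $U=I_{N_0}$, $\mathcal I=\{q,\dots,N_0\}$ and $S_i=\{1,\dots,q-1,i\}$. Fix a unit vector $\gamma_0$, and give each of the first $q-1$ predictors the coefficient $b\gamma_0$. Let $\nu$ be uniform on $\{\pm\gamma_0\}$. Independent normal noise on $\gamma_0^\perp$ makes $\Sigma$ isotropic and carries no information. The rank is one, and (C2) permits $A^2=cN^{1/k}$.

(ii) For $d\ge2$, use the same design and supports, with $\nu$ uniform on the sphere. The rank is at most two. Since $E|v^Tg_t|^{2k}\lesssim r^{-k}$, condition (C2) permits $A^2=crN^{1/k}$.

(iii) For $d=1$, again take $\nu$ uniform and $A^2=crN^{1/k}$, but let $M_0=0$. Form $\lfloor N_0/q\rfloor\ge2$ disjoint blocks of $q$ predictors. Let $q'$ be the largest power of two not exceeding $q$, and partition each block into $q'$ groups of size one or two. Apply an orthogonal Hadamard matrix to the normalized indicators of the groups. This gives $q'$ orthonormal vectors supported on the block, whose entries there have magnitude at least $(2q)^{-1/2}$.

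Number all these vectors as $\alpha^{(i)}$, $i\in\mathcal I$, and choose $U$ with $U\alpha^{(i)}=\mathbf e_i$. Set $\sqrt n\,\beta=A\gamma\alpha^{(i)T}$. This matrix belongs to $\Theta(1,q,b)$ whenever $a^2\le A^2/(2q)$, which gives the term $rN^{1/k}/q$.

*The term $r/\sqrt q$.* Let $S,S'\subset\{1,\dots,N_0\}$ have size $q$ and differ by one exchange. Put $\alpha=2a1_S$ and $\alpha'=2a1_{S'}$. Choose $U$ so that

$$D\alpha=(z_1,z_2,0,\dots,0)^T,\qquad D\alpha'=(z_2,z_1,0,\dots,0)^T,\qquad z_{1,2}=a(\sqrt{2q-1}\pm1).$$

This is possible because the two pairs have the same Gram matrix. Compare the priors $\sqrt n\,\beta=\gamma\alpha^T$ and $\sqrt n\,\beta=\gamma\alpha'^T$, where $\gamma\sim\mathcal N(0,I_r/r)$. For large $r$, each gives mass at least $0.9$ to $\Theta(1,q,b)$.

Take $\varepsilon_i=\sqrt{\tau_i}\,g_i$, with independent $g_i\sim\mathcal N(0,I_r)$ and $\tau_i$ uniform on $[\tau,2\tau]$. A small constant $\tau$ ensures (C2). Given $\tau_1,\tau_2$, under the first prior the $r$ rows of $(Y_1,Y_2)$ are independent centered normal vectors with covariance

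$$\begin{pmatrix}\tau_1+z_1^2/r&z_1z_2/r\\ z_1z_2/r&\tau_2+z_2^2/r\end{pmatrix}.$$

Passing to the second prior only shifts the two diagonal entries, each by $(z_1^2-z_2^2)/r$ in magnitude. The other observations are independent of $(Y_1,Y_2)$ and have the same law under both priors. The total variation distance is therefore at most

$$\frac{2(z_1^2-z_2^2)}{r\tau}=\frac{8a^2\sqrt{2q-1}}{r\tau}.$$

This is at most $0.1$ when $a^2\le cr/\sqrt q$. The maximal error over $\Theta(1,q,b)$ is then at least $0.45-0.1>1/12$. □

**Proof of Proposition 1:** Let $s=\lceil n^{1/k}\rceil$. Let $\xi_1,\dots,\xi_p$ be the normalized indicators of all $s$-subsets of the first $\lfloor n/2\rfloor$ observations. On the remaining observations, choose unit vectors $y_j$ satisfying (C1) with $\kappa=2$, as in the preceding proof. Put $t=L^{-2}$ and $x_j=\sqrt{1-t^2}\,y_j+t\xi_j$. These unit vectors satisfy (C1) with $\kappa=3$.

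Let each error equal $\pm A$ with probability $4s/n$ each, and zero otherwise, where $A=\{n/(8s)\}^{1/(2k)}$. Then (C2) holds. With probability tending to one, some $\xi_{j_*}$ is supported entirely on positive errors. Choose $j_*$ using only the first $\lfloor n/2\rfloor$ errors, so that $\varepsilon y_{j_*}=O_p(1)$. If $j$ is the active predictor, then

$$|Yx_{j_*}|\ge tA\sqrt s-a-O_p(1),\qquad|Yx_j|\le a+O_p(1).$$

Since $t^2A^2s\asymp n^{(2k-1)/k^2}/L^4$, the index $j$ does not maximize $|Yx_j|$, with probability tending to one. The best subset of size one maximizes this quantity. By the Karush–Kuhn–Tucker conditions, so does the support of any lasso solution with a single nonzero coefficient. □

**Proof of Proposition 2:** Put $s=\lceil n^{1/k}\rceil$, $B=\lfloor n/s\rfloor$, $\varphi=1/(2Q)$ and $p=\lfloor B^{\varphi s/3}\rfloor$. Form $s$ disjoint blocks of $B$ observations. Independently for each $j$, let $G_j$ contain one uniformly chosen observation from each block, and set $x_j=1_{G_j}/\sqrt s$. The probability that some two of these sets share at least $\varphi s$ observations is at most $p^22^sB^{-\varphi s}\to0$. Outside this event, Gershgorin's theorem gives the required inequalities for $Q$-sparse vectors.

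Let $\pi=B^{-\varphi/4}$, $A=(2\pi)^{-1/(2k)}$ and $\varepsilon_i=A(\delta_i-\pi)$, with independent $\delta_i\sim\operatorname{Bernoulli}(\pi)$. Then (C2) holds. Take $a=A\sqrt s$, so that $a^2\asymp n^{1/k+\eta}$. Choose the active predictor $j$ uniformly, with coefficient $b$. The data are equivalent to $Z=1_{G_j}+\delta$.

Call $j'$ compatible if $Z-1_{G_{j'}}\in\{0,1\}^n$. All compatible indices have the same likelihood. With probability tending to one, each block has at least $\pi B/2$ nonzero entries of $Z$, and only $o(s)$ blocks contain an entry equal to two. Given such a $Z$, the indices $j'\ne j$ are compatible independently, each with probability at least $(\pi/2)^sB^{-o(s)}$. Their expected number is at least $B^{(\varphi/12-o(1))s}$, which tends to infinity.

The Bayes probability of correct selection, averaged over the random design, therefore tends to zero. By Markov's inequality, some sequence of designs has both this property and the required eigenvalue bounds. □
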